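# Forward–Backward Selection with an ℓ₁-Norm Constraint: Sparsity and Oracle Calls for Every Bounded Feature Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a convex Lipschitz loss on a finite training set, over linear predictors with bounded features and bounded $\ell_1$ norm. Each class of features has a smallest sparsity that can be guaranteed for all labels and all dictionaries drawn from the class. We give one deterministic polynomial-time selection algorithm that attains this sparsity for every class, without knowing the class, up to absolute constant factors in the sparsity and in the accuracy. Up to the same kind of factors, its number of calls to a feature-selection oracle is at most the sum of the optimal sparsities over all coarser dyadic accuracies. The oracle only has to match the optimal predictor in the queried direction. For such oracles and for symmetric convex classes we prove a matching randomized lower bound, up to an additive logarithm of the inverse accuracy. We also express the sum, to the same precision, by a determinant formula.

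## 1 Outline of main results

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be a training set with $\|\mathbf x_i\|_\infty\le1$, and let $L$ be convex and $\lambda$-Lipschitz in its first argument. We seek a sparse $\epsilon$-accurate solution of

$$\min_{\mathbf w}\ c(\mathbf w)=\frac1m\sum_{i=1}^m L(\langle\mathbf w,\mathbf x_i\rangle,y_i)\quad\text{s.t.}\quad\|\mathbf w\|_1\le B. \tag{1}$$

Write $\delta=\epsilon/(\lambda B)$ and assume $\delta\le1$. Shalev-Shwartz and Srebro [SS08] showed that greedy selection on a smoothed loss finds such a solution with $O(1/\delta^2)$ features. Maurey's sampling argument [Pis81] gives the same bound, and it is tight in the worst case over all bounded features [SSZ10]. For a particular class of features, much sparser predictors may exist. We ask whether a selection procedure can find them, and how many searches through the features this takes.

For a feature class $\mathcal H$, let $k(\delta)$ be the smallest sparsity that suffices for all instances of Eq. (1) with features in $\mathcal H$, with no limit on computation. Let

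$$K(\delta)=\sum_{j\ge0:\ 2^j\delta\le1}k(2^j\delta).$$

Throughout, $C$ denotes absolute constants, which we do not optimize. We prove the following.

- One algorithm, which is not told $\mathcal H$, finds an $\epsilon$-accurate solution with $\|\mathbf w\|_0\le C\,k(\delta/C)$. It makes at most $C\,K(\delta/C)$ oracle calls and $\mathrm{poly}(m,1/\delta)$ other operations (Thm. 1). The usual greedy step is a valid oracle.
- Up to absolute constants in value and scale, $K(\delta)$ equals $\Lambda(\delta)+\log(2/\delta)$, where $\Lambda$ is defined by the average absolute minors of the data matrix (Thm. 2).
- If $\mathcal H$ is symmetric and convex, then $K(C\delta)/C-C\log(2/\delta)$ calls are necessary. This holds for randomized algorithms that know $\mathcal H$, use only features returned by the oracle, and must succeed with every valid oracle (Thm. 3).

In this model, the cost of finding a sparse predictor is therefore the sum over scales of the cost of representing one. None of the constants depends on $m$ or on the number of features.

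**Earlier work.** Li and Siegel [LS24] bound the error of the orthogonal greedy algorithm by the entropy numbers of the convex hull of the dictionary. That result concerns Hilbert-space error and does not retain the $\ell_1$ constraint. Corollary 1 gives an entropy bound for Eq. (1) itself. Vijaykumar [Vij22] uses entropy for lower bounds. Reis and Rothvoss [RR22] sparsify a given combination by vector balancing. In the dual model of first-order optimization, Bullins et al. [BGMM26] bound oracle complexity through sequential fat-shattering, and Martínez-Rubio and Guzmán [MG26] give efficient methods with nearly optimal $\ell_p/\ell_q$ rates. These works do not give constant-factor guarantees for every feature class.

The rule of adding and dropping constraints by leverage is Vaidya's [Vai96], and a regularized volumetric barrier appears in [LSW15]. Our regularizer has one weight per example, and these weights are optimized jointly with the query. They behave like $\ell_1$ Lewis weights [Lew78], which is how the ambient dimension disappears from the analysis. The quantity $\Lambda$ is an analogue of the determinant bound of [LSV86].

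## 2 Problem Setting

We identify a feature with its vector of values in $[-1,1]^m$. The dictionary is the list of columns of the data matrix $X$. For $\mathbf z\in\mathbb R^m$ let $\|\mathbf z\|=\frac1m\sum_i|z_i|$. A *feature class* is a nonempty compact set $\mathcal H\subseteq[-1,1]^m$ with $\mathcal H=-\mathcal H$. For a single training set, one may take its signed columns.

**Definition 1** *The optimal sparsity $k(\delta)$ is the least $k\ge1$ with the following property. For every matrix $H$ with columns in $\mathcal H$ and every $\mathbf w$ with $\|\mathbf w\|_1\le1$, some $\mathbf w'$ with $\|\mathbf w'\|_0\le k$ satisfies $\|H(\mathbf w-\mathbf w')\|\le\delta$.*

By the Lipschitz property, $k(\delta)$ features always suffice to come within $\epsilon$ of the optimum of Eq. (1). The absolute loss with labels $H\mathbf w$ shows that no smaller positive number does. The benchmark $\mathbf w'$ may violate the $\ell_1$ constraint, although our algorithm will respect it. Note that $k(\delta)\le m$ and that $k$ and $K$ are nonincreasing.

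Fix an optimal solution $\mathbf w^\star$ and put $\mathbf z^\star=X\mathbf w^\star/B$.

**Definition 2** *A valid oracle receives $\boldsymbol\theta\in\mathbb R^m$ and returns a signed column $\mathbf h$ of $X$, with its index and sign, such that $\langle\boldsymbol\theta,\mathbf h\rangle\le\langle\boldsymbol\theta,\mathbf z^\star\rangle$.*

The greedy step of [SS08] minimizes $\langle\boldsymbol\theta,\mathbf h\rangle$ over the signed columns. It is valid because $\mathbf z^\star$ lies in their convex hull.

**Definition 3** *For a matrix $H$ with $t$ columns let $\Delta(H)=m^{-t}\sum_{|I|=t}|\det H_I|$, where $H_I$ consists of the rows in $I$. For $t=0$ let $\Delta=1$. Define*

$$\Lambda(\rho)=\max_{t\ge0}\ \max_{H\in\mathcal H^t}\ \log\frac{\Delta(H)}{\rho^t}.$$

The zonotope $Z(H)=\frac1mH^\top[-1,1]^m$ has volume $2^t\Delta(H)$ and lies in $[-1,1]^t$. Hence $\Delta\le1$, and $\Lambda(\rho)=0$ for $\rho\ge1$.

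We next put Eq. (1) in dual form. Let $f_i$ be the piecewise linear interpolant of $a\mapsto(L(Ba,y_i)-L(0,y_i))/(\lambda B)$ on a grid of $[-1,1]$ with mesh at most $\delta/2$ and $O(1/\delta)$ points. It lies above the interpolated function and within $\delta/2$ of it. It is a maximum of affine pieces with slopes in $[-1,1]$ and intercepts in $[-2,2]$.

Let $d=m+1$. For each $i$ choose a convex combination $a\mapsto u_ia+b_i$ of the pieces of $f_i$, and put $u_0=\frac1{2m}\sum_ib_i$. The resulting vectors $\mathbf u=(u_0,\dots,u_m)$ form a polytope $U\subseteq[-1,1]^d$. With $\mathbf a(\mathbf z)=(2,\mathbf z/m)$ we have

$$F(\mathbf z):=\frac1m\sum_if_i(z_i)=\max_{\mathbf u\in U}\langle\mathbf u,\mathbf a(\mathbf z)\rangle\qquad(\mathbf z\in[-1,1]^m). \tag{2}$$

Running time counts real arithmetic operations and evaluations of $\exp$, $\log$ and $L$. Section 3 analyzes the algorithm, Section 4 proves the determinant formula, and Section 5 proves the lower bound. Auxiliary facts are in the appendix.

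## 3 A forward–backward selection algorithm

To query at $\mathbf u_j\in U$ means to pass its last $m$ coordinates to the oracle. The answer $\mathbf h_j$ defines a *cut*, with vector $\mathbf a_j=\mathbf a(\mathbf h_j)$ and slack

$$s_j(\mathbf u)=\langle\mathbf u-\mathbf u_j,\mathbf a_j\rangle.$$

The algorithm keeps a working set $S$ of cuts. For $\mathbf r\in\mathbb R^d$ put

$$q_i=e^{r_i},\qquad\psi_i=q_ie^{u_i^2},\qquad D=\mathrm{diag}(\mathbf q),\qquad M=D+\sum_{j\in S}\frac{\mathbf a_j\mathbf a_j^\top}{s_j(\mathbf u)^2}.$$

On $\Omega=U\times[-\log d,1]^d$ define the potential

$$\Phi_S(\mathbf u,\mathbf r)=\log\frac{\det M}{\det D}+\sum_i\psi_i,$$

with $\Phi_S=+\infty$ if some slack is nonpositive. Let $\Phi_S^\star$ be its minimum. The leverage scores of the cuts and of the coordinates are

$$\sigma_j=\frac{\mathbf a_j^\top M^{-1}\mathbf a_j}{s_j(\mathbf u)^2},\qquad\tau_i=1-q_i(M^{-1})_{ii}.$$

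They lie in $[0,1]$, and $\sum_j\sigma_j=\sum_i\tau_i$.

Let $A$ be the matrix with columns $\mathbf a_j$. The Cauchy–Binet formula gives

$$G_S(\boldsymbol\ell,\mathbf r):=\log\frac{\det(D+\sum_je^{\ell_j}\mathbf a_j\mathbf a_j^\top)}{\det D}=\log\sum_{|I|=|J|}(\det A_{I,J})^2\,e^{\sum_{j\in J}\ell_j-\sum_{i\in I}r_i}. \tag{3}$$

Thus $G_S$ is convex, and it is nondecreasing in $\boldsymbol\ell$. Substituting the convex functions $\ell_j=-2\log s_j(\mathbf u)$ shows that $\Phi_S$ is convex. At these values of $\ell_j$, the tangent inequality for $G_S$ reads

$$G_S(\boldsymbol\ell+\boldsymbol\zeta,\mathbf r+\boldsymbol\xi)\ge G_S(\boldsymbol\ell,\mathbf r)+\sum_j\sigma_j\zeta_j-\sum_i\tau_i\xi_i. \tag{4}$$

Fix $\mu=10^{-5}$ and $\eta=\mu/d$. A point $(\mathbf u,\mathbf r)\in\Omega$ with positive slacks is a *center* of $S$ if

$$\langle\nabla\Phi_S(\mathbf u,\mathbf r),(\mathbf u'-\mathbf u,\mathbf r'-\mathbf r)\rangle\ge-\eta\qquad\text{for all }(\mathbf u',\mathbf r')\in\Omega. \tag{5}$$

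The potential tends to infinity as a slack tends to zero, so its minimizer is a center. The algorithm is shown in Fig. 1.

> INPUT: loss $L$; labels; $\lambda$, $B$, $\epsilon$; a valid oracle
>
> INITIALIZE: $S=\emptyset$
>
> WHILE some $\mathbf u\in U$ has $s_j(\mathbf u)>\delta/2$ for all $j\in S$:
>
> - Compute a center $(\mathbf u,\mathbf r)$ of $S$ and its scores $\sigma_j$.
> - BACKWARD STEP: if some $\sigma_j<\mu$, delete a cut with the smallest score.
> - FORWARD STEP: otherwise, query at $\mathbf u$ and add the new cut to $S$.
>
> Find a probability vector $\boldsymbol\alpha$ on $S$ with $\max_{\mathbf u\in U}\sum_j\alpha_js_j(\mathbf u)\le\delta/2$.
>
> OUTPUT: the predictor $\mathbf w$ that puts weight $B\alpha_j$ on the signed feature $\mathbf h_j$

Figure 1: Forward–backward selection for Eq. (1).

**Theorem 1** *Let $L$ be convex and $\lambda$-Lipschitz, let the columns of $X$ lie in a feature class $\mathcal H$, and let $\delta=\epsilon/(\lambda B)\le1$. With any valid oracle, the algorithm in Fig. 1 returns $\mathbf w$ such that*

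$$\|\mathbf w\|_1\le B,\qquad c(\mathbf w)\le c(\mathbf w^\star)+\epsilon,\qquad\|\mathbf w\|_0\le C\,k(\delta/C).$$

*It makes at most $C\,K(\delta/C)$ oracle calls and $\mathrm{poly}(m,1/\delta)$ other operations.*

We first show that a forward step gains more potential than a backward step loses. We then show that a large working set contains a combination that cannot be sparsified. We start with correctness.

**Lemma 1** *If the loop ends, then $\boldsymbol\alpha$ exists and the output is a feasible $\epsilon$-accurate solution.*

**Proof** Existence follows from the minimax theorem, and feasibility is immediate. By validity and Eq. (2),

$$\langle\mathbf u_j,\mathbf a_j\rangle\le\langle\mathbf u_j,\mathbf a(\mathbf z^\star)\rangle\le F(\mathbf z^\star).$$

Hence $F(\sum_j\alpha_j\mathbf h_j)\le F(\mathbf z^\star)+\delta/2$. Interpolation adds at most $\delta/2$, and multiplying by $\lambda B$ gives the claim. □

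When comparing a center $(\mathbf u,\mathbf r)$ with another point $(\mathbf u',\mathbf r')\in\Omega$, we write $s_j=s_j(\mathbf u)$ and

$$\mathbf v=\mathbf u'-\mathbf u,\qquad\boldsymbol\xi=\mathbf r'-\mathbf r,\qquad\omega_j=\frac{\langle\mathbf v,\mathbf a_j\rangle}{s_j},\qquad\chi_i=\log\frac{\psi_i'}{\psi_i}=\xi_i+2u_iv_i+v_i^2.$$

We also put $\phi(x)=e^x-1-x$ and $E=\sum_i\psi_i(\phi(\chi_i)+v_i^2)\ge0$.

**Lemma 2** *At a center, $\sum_i(\tau_i-\psi_i)_+\le\eta$ and $\sum_i\psi_i\le|S|+8$. Moreover, for every point of $\Omega$,*

$$\sum_i(\psi_i'-\psi_i)-\sum_i\tau_i\xi_i\ \ge\ 2\sum_{j\in S}\sigma_j\omega_j+E-\eta. \tag{6}$$

**Proof** Written out, Eq. (5) is

$$-2\sum_j\sigma_j\omega_j+2\sum_i\psi_iu_iv_i+\sum_i(\psi_i-\tau_i)\xi_i\ge-\eta. \tag{7}$$

Eq. (6) follows because $\psi_i'-\psi_i=\psi_i(\xi_i+2u_iv_i)+\psi_i(\phi(\chi_i)+v_i^2)$.

If $\tau_i>\psi_i$ then $r_i<0$. Raising all such $r_i$ by one in Eq. (7) gives the first claim.

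For the second, lower by one every $r_i\ge1-\log d$. This shows that $\psi_i-\tau_i$ sums to at most $\eta$ over these coordinates. Every other coordinate has $\psi_i\le e^2/d$. So $\sum_i\psi_i\le\sum_i\tau_i+\eta+e^2\le|S|+8$. □

**Lemma 3** *A forward step increases $\Phi^\star$ by at least $44\mu$.*

**Proof** Let $\mathbf a$ be the vector of the new cut and $S^+$ the new working set. Take any $(\mathbf u',\mathbf r')$ at which $\Phi_{S^+}$ is finite. Then $\omega_j>-1$ for $j\in S$, and the new slack is $\langle\mathbf v,\mathbf a\rangle>0$. Put

$$\zeta_j=\min\{-2\log(1+\omega_j),3\},\qquad M'=\mathrm{diag}(\mathbf q')+\sum_{j\in S}e^{\zeta_j}\frac{\mathbf a_j\mathbf a_j^\top}{s_j^2}.$$

The truncation at 3 can only lower the potential. By Cauchy–Schwarz, $\mathbf a^\top M'^{-1}\mathbf a\ge\langle\mathbf v,\mathbf a\rangle^2/(\mathbf v^\top M'\mathbf v)$. The matrix determinant lemma, followed by Eqs. (4) and (6), now gives

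$$\Phi_{S^+}(\mathbf u',\mathbf r')\ge\Phi_S(\mathbf u,\mathbf r)-\eta+R+\log\Big(1+\frac1{\mathbf v^\top M'\mathbf v}\Big),\qquad R=E+\sum_j\sigma_j(\zeta_j+2\omega_j).$$

We bound $\mathbf v^\top M'\mathbf v=\sum_iq_i'v_i^2+\sum_je^{\zeta_j}\omega_j^2$ in terms of $R$. There are three cases for $j$.

- If $\omega_j\ge0$, Taylor's theorem gives $\zeta_j+2\omega_j\ge\omega_j^2/(1+\omega_j)^2=e^{\zeta_j}\omega_j^2$.
- If $\omega_j<0$ and $\zeta_j<3$, it gives $\zeta_j+2\omega_j\ge\omega_j^2$.
- If $\zeta_j=3$, then $\zeta_j+2\omega_j\ge1\ge\omega_j^2$.

In every case $e^{\zeta_j}\omega_j^2\le21(\zeta_j+2\omega_j)$. Next, $e^x\le2\phi(x)+2$ and $v_i^2\le4$, so $\sum_iq_i'v_i^2\le\sum_i\psi_ie^{\chi_i}v_i^2\le8E$. Since all $\sigma_j\ge\mu$, we obtain $\mathbf v^\top M'\mathbf v\le21R/\mu$.

Either $R\ge\sqrt\mu/7$, or the logarithm above is at least $\log(1+\sqrt\mu/3)\ge\sqrt\mu/7$. Finally, $\sqrt\mu/7-\eta\ge44\mu$. □

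**Lemma 4** *A backward step decreases $\Phi^\star$ by at most $28\mu$.*

**Proof** Let $j$ be the deleted cut, let $\sigma=\sigma_j<\mu$, and let $S^-=S\setminus\{j\}$. Below, $l$ ranges over $S^-$ and $i$ over the coordinates.

Associate with each cut its vector divided by its slack, and with coordinate $i$ the vector $\sqrt{q_i}\,\mathbf e^i$. Call these vectors $\mathbf f_b$, so that $M=\sum_b\mathbf f_b\mathbf f_b^\top$. The matrix $P_{bb'}=\mathbf f_b^\top M^{-1}\mathbf f_{b'}$ is an orthogonal projection. Hence the numbers $\pi_b=P_{jb}^2/(1-\sigma)$, for $b\ne j$, sum to $\sigma$.

At the point $(\mathbf u,\mathbf r)$, the deletion changes the potential by $\log(1-\sigma)\ge-2\mu$. By the Sherman–Morrison formula, it changes the scores to $\sigma_l+\pi_l$ and $\tau_i-\pi_i$. In particular $\pi_i\le\tau_i$. Put $\kappa=\sigma/(1-\sigma)$. The identity $\mathbf f_j=\sum_bP_{jb}\mathbf f_b$ gives

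$$\sigma\omega_j=\kappa\sum_lP_{jl}\omega_l+\kappa\sum_iP_{ji}\sqrt{q_i}\,v_i.$$

Take any $(\mathbf u',\mathbf r')$ at which $\Phi_{S^-}$ is finite. Apply Eq. (4) to $S^-$, then Eq. (6) to $S$, and substitute for $\sigma\omega_j$. This yields

$$\begin{aligned}\Phi_{S^-}(\mathbf u',\mathbf r')\ge{}&\Phi_S(\mathbf u,\mathbf r)-3\mu+2\sum_l\big[(\sigma_l+\kappa P_{jl})\omega_l-(\sigma_l+\pi_l)\log(1+\omega_l)\big]\\&+\sum_i\big[2\kappa P_{ji}\sqrt{q_i}\,v_i+\psi_iv_i^2\big]+\sum_i\big[\pi_i\xi_i+\psi_i\phi(\chi_i)\big].\end{aligned}$$

*First sum.* For $x,y>0$, minimizing over $\omega>-1$ gives $x\omega-y\log(1+\omega)\ge-(y-x)^2/x$. Since $j$ has the smallest score, $|P_{jl}|\le\sqrt{\sigma\sigma_l}\le\sigma_l$. With $x=\sigma_l+\kappa P_{jl}$ and $y=\sigma_l+\pi_l$, we get $x\ge\sigma_l/2$ and

$$(y-x)^2=\frac{\pi_l(P_{jl}-\sigma)^2}{1-\sigma}\le6\pi_l\sigma_l^2.$$

So each bracket is at least $-12\pi_l$.

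*Second sum.* Since $\psi_i\ge q_i$, each bracket is at least $-\kappa^2P_{ji}^2\ge-\pi_i$.

*Third sum.* Let $\bar\pi_i=\min\{\pi_i,\psi_i\}$. Since $\xi_i\ge\chi_i-1$,

$$\bar\pi_i\xi_i+\psi_i\phi(\chi_i)\ge\bar\pi_i(e^{\chi_i}-2)\ge-2\pi_i.$$

By Lemma 2, $\sum_i(\pi_i-\bar\pi_i)\le\eta$. As $\xi_i\ge-1-\log d\ge-d$, this remainder contributes at least $-\mu$.

The total loss is at most $4\mu+24\sum_{b\ne j}\pi_b\le28\mu$. □

To bound the working set we need a scale-sensitive dimension. For a matrix $Y$ and a positive vector $\mathbf p$ let

$$N_{\mathbf p}=I+Y^\top\mathrm{diag}(\mathbf p)^{-1}Y,\qquad\Psi(Y)=\inf_{\mathbf p>0}\Big(\log\det N_{\mathbf p}+\sum_ip_i\Big).$$

Once zero rows are discarded and given weight zero, the infimum is attained at a unique vector $\mathbf p^\star$. Define $\dim(Y)=\sum_ip_i^\star$. For a matrix $H$ of features, write $\Psi_\rho(H)$ and $\dim_\rho(H)$ for these quantities at $Y=H/(m\rho)$. Their properties are collected in Lemma 8.

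**Lemma 5** *Let $\beta_0=\mu/32$. Suppose that a forward step is taken from a working set of size $t\ge16/\mu$, and let $H$ be the matrix of its features. Then $\dim_{\beta_0\delta}(H)\ge\beta_0t$.*

**Proof** The loop condition provides $\mathbf u'$ with all slacks above $\delta/2$. Apply Eq. (7) with $\boldsymbol\xi=0$. Using $u_i(u_i'-u_i)\le1/4$ and Lemma 2, we get

$$\mu\sum_j\frac{\delta}{2s_j}\le\sum_j\sigma_j(1+\omega_j)\le t+\frac{t+8}4+\frac\eta2\le4t.$$

So the set $S'$ of cuts with $s_j\ge\mu\delta/16$ has at least $t/2$ elements.

Keep the point $(\mathbf u,\mathbf r)$ and discard the cuts outside $S'$. This can only raise the scores of the remaining cuts and lower the coordinate scores. The new coordinate scores $\tau_i'$ therefore satisfy

$$\sum_i\tau_i'\ge\mu t/2,\qquad\tau_i'\le\tau_i\le\psi_i+\eta\le4q_i.$$

Hence $\sum_i\min\{q_i,\tau_i'\}\ge\mu t/8$.

In the notation of Eq. (9), $\tau_i'=\tau_i(Y',\mathbf q)$, where $Y'$ has columns $\mathbf a_j/s_j$ for $j\in S'$. Delete row 0 of $Y'$, which removes a term of size at most one. Then enlarge and add columns to reach $H/(m\beta_0\delta)$. These operations do not lower the remaining coordinate scores. Lemma 8(b) gives $2\dim_{\beta_0\delta}(H)\ge\mu t/8-1\ge\mu t/16$. □

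**Lemma 6** *For each $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. If $H\in\mathcal H^t$ and $\dim_\rho(H)\ge\beta t$, then $t\le C_\beta\,k(\beta\rho/8)$.*

**Proof** Let $k=k(\beta\rho/8)$, and assume $k\le t$, as otherwise there is nothing to prove. Put $Y=H/(m\rho)$, $W=\dim(Y)$ and $N=N_{\mathbf p^\star}$. By Lemma 8(a),

$$|\mathbf x|_*:=\|YN^{-1/2}\mathbf x\|_1=\sum_ip_i^\star|\langle\mathbf n_i,\mathbf x\rangle|,$$

where the $\mathbf n_i$ are unit vectors with $\sum_ip_i^\star\mathbf n_i\mathbf n_i^\top\preceq I$. This seminorm is $\sqrt W$-Lipschitz, by Cauchy–Schwarz. Its mean at a standard Gaussian vector $\mathbf g\in\mathbb R^t$ is $\sqrt{2/\pi}\,W$. By Gaussian concentration, each of the events $|\mathbf g|_*\le W/2$ and $|\mathbf g|_*\ge7W/4$ has probability at most $e^{-W/25}$.

Let $\mathcal E$ be a subspace of dimension $k$. Its ball of radius $2W$ in this seminorm has a $W/4$-net of size at most $17^k$. If $|\mathbf g|_*\le7W/4$ and $\mathbf g$ is within $W/4$ of $\mathcal E$, then $\mathbf g$ is within $W/2$ of a net point. By Anderson's inequality,

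$$\Pr[\mathrm{dist}_*(\mathbf g,\mathcal E)\le W/4]\le2\cdot17^ke^{-W/25}.$$

This event is membership in a symmetric convex set, and $N\succeq I$. So the same bound holds with $N^{1/2}\mathbf g$ in place of $\mathbf g$. Taking $\mathcal E=N^{1/2}\mathbb R^J$ for all supports $J$ of size $k$ gives

$$\Pr\Big[\min_{\|\mathbf x\|_0\le k}\|Y(\mathbf g-\mathbf x)\|_1\le W/4\Big]\le2(17et/k)^ke^{-W/25}.$$

On the other hand, $\|\mathbf g\|_1\le2t$ with probability at least $1/2$. In that case Definition 1, applied to $\mathbf g/(2t)$, shows that the minimum is at most $2t\cdot\beta/8\le W/4$. Comparing the two bounds, we find

$$\frac\beta{25}\cdot\frac tk\le\log4+\log\frac{17et}k.$$

This bounds $t/k$ in terms of $\beta$. □

**Lemma 7** *For $\delta\le1$ we have $\Lambda(\delta)\le C\,K(\delta/C)$.*

**Proof** Fix $\rho\le1$, and let $H\in\mathcal H^t$ attain $\Lambda(\rho)$. Then $\Lambda(\rho)-\Lambda(2\rho)\le t\log2$.

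Let $V_\rho(H)$ be as in Lemma 8(d). We have $V_\rho(H)\le2^te^{\Lambda(\rho)}$ and $V_{\rho/e^4}(H)\ge e^{4t}e^{\Lambda(\rho)}$. Parts (c) and (d) of that lemma give

$$8\dim_{\rho/e^4}(H)\ge\Psi_{\rho/e^4}(H)-\Psi_\rho(H)\ge8t-2t\log2-2t\ge4t.$$

By Lemma 6, $t\le C\,k(\rho/C)$. Now sum over $\rho=2^j\delta\le1$, and recall that $\Lambda$ vanishes on $[1,\infty)$. □

**Proof [of Thm. 1]** By Lemmas 5 and 6, every working set has size at most $C\,k(\delta/C)$. Together with Lemma 1, this proves the claims about the output, provided that the loop ends.

Suppose that the algorithm is about to make call number $T+1$, from a working set $S$ of size $t$ with feature matrix $H$. It has made at most $T$ backward steps, and $\Phi_\emptyset^\star\ge0$. Lemmas 3 and 4 give $\Phi_S^\star\ge16\mu T$.

For an upper bound, evaluate the potential at a point whose slacks exceed $\delta/2$. Take $q_0=1$ and $q_i=p_i^\star+1/d$ for $i\ge1$, where $\mathbf p^\star$ attains $\Psi_{\delta/2}(H)$. These weights are allowed since $p_i^\star\le1$. Row 0 is a rank-one term, and it adds at most $\log(1+16t/\delta^2)$ to the log-determinant. By Lemma 8(d),

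$$\Phi_S^\star\le e\,\Psi_{\delta/2}(H)+2e+\log(1+16t/\delta^2)\le C\big(\Lambda(\delta/2)+t+\log(2/\delta)\big).$$

Each of the last three terms is at most $C\,K(\delta/C)$. We use Lemma 7 for the first, the bound on the working set for the second, and $k\ge1$ for the third. This bounds the number of calls.

Since $k\le m$, there are $O(m\log(2/\delta))$ iterations. The loop condition and the search for $\boldsymbol\alpha$ are linear optimization problems over $U$. Lemma 9 shows how to carry out these steps and compute centers within the stated time. □

## 4 A determinant formula for the number of calls

The definition of $K$ quantifies over all dictionaries and all predictors. The next theorem replaces it by a single maximum of determinants.

**Theorem 2** *For every feature class and every $\delta\le1$,*

$$\Lambda(\delta)+\log(2/\delta)\le C\,K(\delta/C)\qquad\text{and}\qquad K(\delta)\le C\big(\Lambda(\delta/C)+\log(2/\delta)\big).$$

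**Proof** The first inequality follows from Lemma 7 and $k\ge1$.

For the second, consider the scales $\rho_j=2^j\delta\le1$ at which $t_j:=k(\rho_j)-1$ is at least $16/\mu$. Let $t$ be the sum of these $t_j$. Then $K(\delta)\le t+C\log(2/\delta)$, so it remains to bound $t$.

At each such scale there are a dictionary and a predictor of $\ell_1$ norm at most one that has no $t_j$-sparse $\rho_j$-approximation. Use its predictions as labels, and run Fig. 1 with the absolute loss, $B=1$ and $\epsilon=\rho_j$. The output must use more than $t_j$ features. So some forward step starts from a working set of size exactly $t_j$. By Lemma 5, its feature matrix $H^{(j)}$ satisfies $\dim_{\beta_0\rho_j}(H^{(j)})\ge\beta_0t_j$.

Let $H\in\mathcal H^t$ be the concatenation of these matrices. By Lemma 8(b), $\dim_{\beta_0\rho_j}(H)\ge\beta_0t_j/2$. By Lemma 8(c), $\Psi_\rho(H)$ then grows by at least $\beta_0t_j/2$ as $\rho$ falls from $\beta_0\rho_j$ to $\beta_0\rho_j/2$. These intervals do not overlap. Hence, at $\rho=\beta_0\delta/2$ and for any $\kappa>0$, Lemma 8(d) gives

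$$\frac{\beta_0t}2\le\Psi_\rho(H)\le4\log\sum_{J\subseteq[t]}e^{\Lambda(\kappa\rho)}\kappa^{|J|}\le4\Lambda(\kappa\rho)+4\kappa t.$$

The choice $\kappa=\beta_0/16$ yields $t\le C\Lambda(\delta/C)$. □

Let $\mathcal N(\rho)$ be the number of $\|\cdot\|$-balls of radius $\rho$ needed to cover the convex hull of $\mathcal H$.

**Corollary 1** *In the setting of Thm. 1, the number of calls and the sparsity are both at most*

$$C\min\big\{\delta^{-2},\ \log\mathcal N(\delta/C)+\log(2/\delta)\big\}.$$

**Proof** By Thms. 1 and 2 it suffices to bound $\Lambda$. For $H\in\mathcal H^t$, the Cauchy–Schwarz inequality, the Cauchy–Binet formula and Hadamard's inequality give

$$\Delta(H)^2\le m^{-2t}\binom mt\det(H^\top H)\le\frac1{t!}.$$

Therefore $\Lambda(\rho)\le1/(2\rho^2)$.

Next, if $\Delta(H)>0$, then $\mathbf w\mapsto\|H\mathbf w\|$ is a norm whose unit ball is the polar body $Z(H)^\circ$. The unit $\ell_1$ ball of $\mathbb R^t$ is covered by $\mathcal N(\rho)$ translates of $2\rho Z(H)^\circ$. Santaló's inequality gives

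$$\frac{2^t}{t!}\le\mathcal N(\rho)\,(2\rho)^t\,\frac{(2\pi e/t)^t}{2^t\Delta(H)}.$$

So $\Delta(H)\le\mathcal N(\rho)(\pi e\rho)^t$, and $\Lambda(9\rho)\le\log\mathcal N(\rho)$. □

The first term recovers the bound of [SS08]. For binary features of VC dimension $v\ge1$, the second term is $O_v(\delta^{-2v/(v+1)})$, by the entropy bound for convex hulls in [VW96, Sec. 2.6].

## 5 A lower bound on the number of calls

**Theorem 3** *Let $\mathcal H$ be a convex feature class. Take the absolute loss, $B=1$ and $\epsilon=\delta\le1$. Consider a randomized algorithm that knows $\mathcal H$ and the labels, accesses the dictionary through at most $T$ oracle calls, and outputs a feasible predictor supported on the returned features. Suppose that it is $\delta$-accurate with probability at least $2/3$, for all labels, all dictionaries from $\mathcal H$ and all valid oracles. Then*

$$T\ge K(C\delta)/C-C\log(2/\delta).$$

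The proof builds a separating tree, in the manner of [MV03], and hides a random path in it, as in the string-guessing argument of [BGP17].

**Proof** Let $\rho=200\delta$ and $n=\lfloor(\Lambda(\rho)-\log(1/\rho))/\log3\rfloor$. By Thm. 2, it suffices to treat the case $\rho<1$, $n\ge1$ and to prove that $T\ge n/3$.

*A large section.* Let $H=(\mathbf h_0,\dots,\mathbf h_t)$ attain $\Lambda(\rho)$. Here $t\ge1$, because $n\ge1$ and $\Delta\le1$. Order the columns so that $\nu=\|\mathbf h_0\|\le1$ is the largest of their norms. Then $Z=Z(H)\subseteq[-\nu,\nu]^{t+1}$, and $Z$ contains a point with $x_0=\nu$.

By Brunn's theorem, the section of $Z$ at $x_0=0$ has volume at least $\mathrm{vol}(Z)/(2\nu)$. By convexity, the section $Q$ at $x_0=\nu/2$ contains a copy of it scaled by $1/2$. Therefore

$$\mathrm{vol}_t(Q)\ge\Delta(H)=e^{\Lambda(\rho)}\rho^{t+1}\ge3^n\rho^t.$$

*A separating tree.* Consider the uniform distribution on a convex body in $\mathbb R^t$ of volume at least $\rho^t$. By subadditivity of entropy, some coordinate $x_j$ has differential entropy at least $\log\rho$. Its density is log-concave, and hence bounded by $e/\rho$. Let $b$ be its median. Each of the sets $\{x_j\ge b+\rho/20\}$ and $\{x_j\le b-\rho/20\}$ then holds a fraction at least $1/2-e/20>1/3$ of the volume.

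Splitting $Q$ recursively in this way gives a complete binary tree of depth $n$. Each internal node carries a pair $(j,b)$ with $|b|\le\nu$. A sign sequence $\varsigma_1,\dots,\varsigma_n$ determines a path with pairs $(j_l,b_l)$, where the $l$th pair depends only on the earlier signs. Any point $\mathbf x\in Q$ in the leaf of this path satisfies

$$\rho/20\le\varsigma_l(x_{j_l}-b_l)\le2\nu\qquad(l=1,\dots,n). \tag{8}$$

*The instance.* Choose the signs uniformly at random. The labels are $\mathbf z^\star=\mathbf h_0/2$. The dictionary consists of $\mathbf z^\star$ and the features

$$\mathbf f_l=\mathbf z^\star-\frac{\varsigma_l}8\Big(\mathbf h_{j_l}-\frac{2b_l}\nu\mathbf h_0\Big),\qquad l=1,\dots,n.$$

The absolute values of the coefficients sum to at most $7/8$, so $\mathbf f_l\in\mathcal H$. The optimal loss is zero.

Write the leaf point as $\mathbf x=H^\top\mathbf u/m$ with $\|\mathbf u\|_\infty\le1$, and let $\varphi(\mathbf z)=\langle\mathbf u,\mathbf z\rangle/m$. Then $\varphi(\mathbf z^\star)=\nu/4$, while Eq. (8) gives $0\le\varphi(\mathbf f_l)\le\nu/4-\rho/160$. Since $|\varphi(\mathbf z)|\le\|\mathbf z\|$, every feasible predictor supported on the $\mathbf f_l$ has loss at least $\rho/160>\delta$. So the algorithm can succeed only if the oracle returns $\mathbf z^\star$.

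*The oracle.* Given $\boldsymbol\theta$, scan $l=1,\dots,n$ and return the first $\mathbf f_l$ with $\langle\boldsymbol\theta,\mathbf f_l\rangle\le\langle\boldsymbol\theta,\mathbf z^\star\rangle$. If there is none, return $\mathbf z^\star$. This oracle is valid, and its answers depend only on the signs it has read.

Whenever it reads a sign for the first time, the scan stops there with conditional probability at least $1/2$. So $T$ calls read at most $2T$ distinct signs in expectation. Returning $\mathbf z^\star$ requires reading all $n$ signs. Markov's inequality gives $2/3\le2T/n$. □

The sum over scales can be much larger than the sparsity. For $\mathcal H=[-1,1]^m$ we have $k(\delta)\le m$, whereas the identity matrix gives $\Lambda(\delta)\ge m\log\frac1{m\delta}$.

Theorem 3 uses the freedom in Definition 2, and we do not claim it for an oracle that always returns an exact minimizer. For that oracle, and for any feature class, Definition 1 still shows that an algorithm using only returned features needs $k(\delta)-1$ calls. Our algorithm matches this up to a constant whenever $K(\delta/C)=O(k(\delta))$. This is the case, for example, when $k(\rho)$ is of order $\rho^{-a}$ on $[\delta/C,1]$ for a fixed $a>0$.

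## A Convex Geometry and Technical Lemmas

We use the following standard facts. Here $\mathbf g$ is a standard Gaussian vector.

- *Gaussian concentration* [BLM13]. If $f$ is $a$-Lipschitz in the Euclidean norm, then each tail of $f(\mathbf g)-\mathbb Ef(\mathbf g)$ beyond $x$ has probability at most $e^{-x^2/(2a^2)}$.
- *Anderson's inequality* [And55]. For a symmetric convex set $Q$ and any $\mathbf x$, $\Pr[\mathbf g+\mathbf x\in Q]\le\Pr[\mathbf g\in Q]$. Consequently $\Pr[N^{1/2}\mathbf g\in Q]\le\Pr[\mathbf g\in Q]$ when $N\succeq I$.
- *Brunn's theorem* [AGM15]. The one-dimensional marginals of the uniform distribution on a convex body are log-concave. For a symmetric body they are largest at zero.
- *Santaló's inequality* [AGM15]. A symmetric convex body $Z\subset\mathbb R^t$ satisfies $\mathrm{vol}(Z)\,\mathrm{vol}(Z^\circ)\le(2\pi e/t)^t$.
- *Entropy and maximal density* [BM11]. A log-concave density on $\mathbb R$ with differential entropy $h$ is bounded by $e^{1-h}$.

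For a matrix $Y$ with rows $\mathbf y_i$ and a positive vector $\mathbf p$, define

$$\tau_i(Y,\mathbf p)=\frac{\mathbf y_i^\top N_{\mathbf p}^{-1}\mathbf y_i}{p_i}=1-p_i\big[(\mathrm{diag}(\mathbf p)+YY^\top)^{-1}\big]_{ii}. \tag{9}$$

The two expressions agree by the Woodbury identity. The first shows that $\sum_i\tau_i=\mathrm{tr}(I-N_{\mathbf p}^{-1})$. It also shows that $\tau_i$ does not decrease when another row is deleted or another weight is raised. The second shows that $\tau_i$ does not decrease when columns are added or enlarged.

**Lemma 8** *Let $H$ have $t$ columns, and let $Y=H/(m\rho)$ with zero rows discarded.*

*(a) The minimizer $\mathbf p^\star$ exists, is unique, and satisfies $p_i^\star=\tau_i(Y,\mathbf p^\star)\le1$. With $N=N_{\mathbf p^\star}$, the vectors $\mathbf n_i=N^{-1/2}\mathbf y_i/p_i^\star$ have unit length, and $\sum_ip_i^\star\mathbf n_i\mathbf n_i^\top=I-N^{-1}$. Moreover, $\dim(Y)\le\min\{t,\log\det N\}$.*

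*(b) For every $\mathbf p>0$ we have $\sum_i\min\{p_i,\tau_i(Y,\mathbf p)\}\le2\dim(Y)$. Consequently, any matrix formed from some of the columns of $Y$ has dimension at most $2\dim(Y)$.*

*(c) As a function of $\log(1/\rho)$, $\Psi_\rho(H)$ is nonnegative and convex, with derivative $2\dim_\rho(H)$.*

*(d) Let $V_\rho(H)=\sum_{J\subseteq[t]}\Delta(H^J)\rho^{-|J|}$, where $H^J$ consists of the columns in $J$. Then $|\Psi_\rho(H)-2\log V_\rho(H)|\le t$ and $\Psi_\rho(H)\le4\log V_\rho(H)$.*

**Proof** (a) As in Eq. (3), $\log\det N_{\mathbf p}$ is convex in $\log\mathbf p$. Adding $\sum_ip_i$ makes the objective strictly convex. It tends to infinity when some $p_i$ tends to zero or to infinity, so it has a unique minimizer. Stationarity reads $p_i^\star=\tau_i(Y,\mathbf p^\star)$, that is, $\|\mathbf n_i\|_2=1$. The matrix identity follows from the definition of $N$. Its trace gives $\dim(Y)=\mathrm{tr}(I-N^{-1})$, which is at most $t$ and at most $\log\det N$.

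(b) The indices with $p_i\le p_i^\star$ contribute at most $\dim(Y)$. Let $\mathbf p'=\max\{\mathbf p,\mathbf p^\star\}$ coordinatewise. Every other index has $\tau_i(Y,\mathbf p)\le\tau_i(Y,\mathbf p')$, and

$$\sum_i\tau_i(Y,\mathbf p')=\mathrm{tr}(I-N_{\mathbf p'}^{-1})\le\mathrm{tr}(I-N^{-1})=\dim(Y).$$

For the consequence, let $\mathbf p$ be the minimizer for the submatrix, with arbitrary positive weights on its zero rows. Adding the other columns does not lower any $\tau_i$.

(c) Rescaling $\mathbf p$ gives $\Psi(e^xY)=\min_{\mathbf p}(\log\det N_{\mathbf p}+e^{2x}\sum_ip_i)$. The objective is jointly convex in $(x,\log\mathbf p)$, so the minimum is convex in $x$. Fixing $\mathbf p=\mathbf p^\star$ gives a smooth upper bound that is tight at $x=0$ and has derivative $2\dim(Y)$ there. The convex function must have the same derivative.

(d) Write $V=V_\rho(H)=\sum_{|I|=|J|}|\det Y_{I,J}|$ and $p_I=\prod_{i\in I}p_i^\star$. By Cauchy–Binet, $\det N=\sum_{|I|=|J|}(\det Y_{I,J})^2/p_I$. Cauchy–Schwarz gives

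$$V^2\le\det N\cdot2^t\prod_i(1+p_i^\star)\le2^te^{\Psi(Y)}.$$

The reverse estimate is a form of Ball's volume bound for zonoids [Bal91]. Consider the $t\times t$ matrix with rows $\mathbf y_i/p_i^\star$ for $i\in I$ and $\mathbf e^j$ for $j\notin J$. After multiplication by $N^{-1/2}$, all its rows have length at most one. By Hadamard's inequality, $|\det Y_{I,J}|/p_I\le\sqrt{\det N}$. Hence $\det N\le V\sqrt{\det N}$, that is, $\log\det N\le2\log V$. Both upper bounds on $\Psi=\log\det N+\dim(Y)$ now follow from (a). □

The last lemma supplies the running time in Thm. 1.

**Lemma 9** *The steps of Fig. 1 can be implemented with $\mathrm{poly}(m,|S|,1/\delta)$ operations each, so that the guarantees of Thm. 1 hold.*

**Proof** Let $t=|S|$. The polytope $U$ is a linear image of a product of $m$ simplices, each of dimension $O(1/\delta)$. So linear functions can be maximized over $U$ directly.

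*The loop condition.* The slacks are bounded by 6 in absolute value on $U$. Multiplicative weights on $S$, played against best responses in $U$ [FS99], finds in $O(\delta^{-2}\log(2t))$ rounds a pair $\mathbf u^\circ,\boldsymbol\alpha$ with

$$\max_{\mathbf u\in U}\sum_j\alpha_js_j(\mathbf u)\le\min_js_j(\mathbf u^\circ)+\delta/4.$$

Stop if the left side is at most $\delta/2$. Otherwise all slacks of $\mathbf u^\circ$ exceed $\delta/4$, and we continue. The analysis uses the loop condition only in Lemma 5 and in the upper bound on $\Phi_S^\star$. In Lemma 5 the threshold $\mu\delta/16$ becomes $\mu\delta/32=\beta_0\delta$, so its conclusion is unchanged. In the upper bound only the absolute constants change.

*The center.* Since $\|\mathbf a_j\|_2^2\le5$, we have

$$\Phi_S(\mathbf u^\circ,\mathbf 0)\le\Gamma:=t\log(1+80/\delta^2)+ed.$$

On the sublevel set $\{\Phi_S\le\Gamma+1\}$, the term $I=\{0\}$, $J=\{j\}$ of Eq. (3) shows that $s_j\ge e^{-\Gamma}$. So, at points of $\Omega$ within distance $e^{-\Gamma}/5$ of this set, the first and second derivatives of $\Phi_S$ are bounded by $e^{\mathrm{poly}}$. Here poly denotes a polynomial in $m$, $t$ and $1/\delta$.

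If a point of the sublevel set violates Eq. (5), a step of relative length $e^{-\mathrm{poly}}$ toward the violating point lowers $\Phi_S$ by $e^{-\mathrm{poly}}$. It therefore suffices to minimize $\Phi_S$ to accuracy $e^{-\mathrm{poly}}$. Parametrize $\Omega$ by the product of the simplices and the box. By the derivative bound, the points of this accuracy contain a homothetic copy of the product with ratio $e^{-\mathrm{poly}}$. Run the ellipsoid method [GLS88] in the affine hull of the product, cutting with a violated linear constraint or with the gradient. It reaches this accuracy in polynomially many operations. □
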